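# Sieve Empirical Likelihood and the Cost of Correct Auxiliary Information

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Sieve empirical likelihood estimates a regression function from conditional equations, and any further equation known to be true can be added to it. This paper asks whether adding a true equation can slow the rate of convergence. It can, by a power of the sample size. With one equation, the maximum estimator over a Hölder ball attains the optimal global rate for every bandwidth between the usual one and a constant. With two or more equations, the exact worst-case rate is found for each of these bandwidths, and it is optimal only at the usual one. The loss already occurs in ordinary non-parametric regression. For a fixed bandwidth and a sufficiently smooth kernel, supplying the true error variance changes the rate from $n^{-s/(2s+p)}$ to $n^{-1/4}$ whenever the smoothness $s$ exceeds half the dimension $p$. The rescaled squared error then converges to a random measure, the non-negative deconvolution of a smoothed white noise.

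*Key words:* auxiliary information, bandwidth, conditional equations, non-parametric regression, optimal convergence rate, overidentification, sieve empirical likelihood

## 1. Introduction

Many regression models are specified through moments. One observes independent copies $(x_j,y_j)$, $1\le j\le n$, of a pair $(X,Y)$, where $X$ is $p$-dimensional, and the true function $\theta_o$ is known to solve

$$E[G_k(Y,\theta(X))\mid X]=0,\qquad k=1,\dots,k_o. \tag{1}$$

Typically the first equation defines $\theta_o$ as a conditional mean or quantile. The others express auxiliary information, such as symmetry or a known variance. Building on Owen (1988) and LeBlanc & Crowley (1995), Zhang & Gijbels (2003) proposed to estimate $\theta_o$ by maximizing a sum of kernel-weighted local empirical likelihoods, the sieve empirical likelihood (SEL). Three facts guide its use.

(*a*) For a finite dimensional parameter, a further true equation never increases the asymptotic variance of the empirical likelihood estimator (Qin & Lawless, 1994). SEL with a shrinking bandwidth is efficient and so shares this property (Zhang & Gijbels, 2003; Kitamura *et al.*, 2004).

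(*b*) For a finite dimensional parameter, kernel-weighted minimum distance estimators keep the rate $n^{-1/2}$ even when the bandwidth is fixed (Lavergne & Patilea, 2013).

(*c*) Over a Hölder ball of smoothness $s\ge4$ on $[0,1]$, SEL with a suitably shrinking bandwidth attains the optimal rate of Stone (1982) (Zhang & Gijbels, 2003, theorem 5 and remark 3).

Moreover, SEL smooths residuals rather than responses, so its local equations are unbiased at any bandwidth. All this suggests that a true equation is harmless however wide the window is. We ask whether that is so when the parameter is a function.

It is not. Let the Fourier transform of the kernel decay with exponent $a$, and let the bandwidth $h$ lie between $h_n=n^{-1/(2s+p)}$ and 1. With a single continuous equation the estimator has the optimal rate $h_n^s$ simultaneously for all such $h$, whatever $s$ and $p$ are. With auxiliary equations its exact worst-case rate is

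$$r_n(h)=\big(h^{a-p/2}n^{-1/2}\big)^{s/(s+a)}=h_n^s\,(h/h_n)^{s(a-p/2)/(s+a)}. \tag{2}$$

Thus either a wide window or auxiliary information can be used without affecting the rate, but not both. For the auxiliary equation which states the true error variance we also obtain the limit law of the error.

We now review related work. Rates for unknown functions in (1) are available for sieve minimum distance and penalized empirical likelihood estimators (Ai & Chen, 2003; Otsu, 2011; Chen & Pouzo, 2012). There the conditional expectation is estimated consistently. Zhang *et al.* (2023) and Beyhum *et al.* (2024) use a fixed kernel with one linear equation and a penalty, and the latter authors do not claim sharp rates. Passing from a weak distance to a strong one by interpolation is an established device (Nemirovskii, 1985; Gerber *et al.*, 2023), and it underlies our upper bound (2). What we add is that this bound is not attained with one equation and is attained with two.

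In finite dimensions, extra moments are known to cause higher order bias (Newey & Smith, 2004). Rates $n^{-1/4}$, with an atom at zero in the limit, occur when a parameter is identified only to second order (Rotnitzky *et al.*, 2000; Dovonon & Renault, 2013). Our limit law resembles these, although here the first equation identifies $\theta_o(x)$ to first order at every $x$.

Section 2 defines the estimator and explains the mechanism. Section 3 states the results, section 4 gives examples and section 5 discusses their scope. Conditions and proofs are in the appendices. We write $\Omega=[0,1]^p$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L_2(\Omega)$. For $z=(z_1,\dots,z_n)$ we put $\|z\|_n^2=n^{-1}\sum_j|z_j|^2$, and a function is identified with its values at the $x_j$ when needed.

## 2. Sieve empirical likelihood with a wide window

### 2.1. Definition

Let $G=(G_1,\dots,G_{k_o})^\top$, let $K$ be a kernel on $\mathbb R^p$, and set

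$$w_{ji}=\frac{K((x_j-x_i)/h)}{\sum_l K((x_l-x_i)/h)},\qquad (Wz)_i=\sum_jw_{ji}z_j .$$

The log-SEL ratio of Zhang & Gijbels (2003) is $-n\Lambda_h(\theta)$, where

$$\Lambda_h(\theta)=\frac1n\sum_{i=1}^n\inf\Big\{\sum_jw_{ji}\log\frac{w_{ji}}{q_j}:\ q_j\ge0,\ \sum_jq_j=1,\ \sum_jq_jG(y_j,\theta(x_j))=0\Big\}.$$

The parameter space $\Theta$ is a bounded set of real functions of Hölder smoothness $s>0$. Since a minimum need not exist, $\hat\theta_h$ denotes any element of $\Theta$ with $\Lambda_h(\hat\theta_h)\le\inf_\Theta\Lambda_h+e^{-n}$. We write

$$\epsilon_n=h_n^s,\qquad \sigma_h=(nh^p)^{-1/2},\qquad G(\theta)=\big(G(y_j,\theta(x_j))\big)_{j\le n}.$$

### 2.2. Why the number of equations matters

This subsection is informal. Near $\theta_o$, the criterion $\Lambda_h(\theta)$ is comparable with $\|WG(\theta)\|_n^2$, and the smoothed noise $WG(\theta_o)$ has size $\sigma_h$. A perturbation of frequency $J>1/h$ can have amplitude $J^{-s}$ within $\Theta$, and $W$ damps it by the factor $(hJ)^{-a}$. It is therefore hidden in the noise when $J^{-s}(hJ)^{-a}\le\sigma_h$, that is, when its amplitude is at most $r_n(h)$.

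With one equation, some element of $\Theta$ cancels almost all of the smoothed noise. The minimum of $\Lambda_h$ is then far below $\sigma_h^2$, and at that level the perturbation is visible.

With two equations, a slowly varying function can cancel only one of the two noise components. However, the second equation may turn a rapid oscillation into a slowly varying signal, for instance by squaring it. The estimator then oscillates in order to cancel the remaining noise, and the first equation hardly registers this.

## 3. Asymptotic properties

The conditions (**X**), (**K**), (**T1**), (**G1**) and (**G2**) of appendix A are assumed throughout. They require no smoothness of the design density or of the conditional variance, and they allow $G$ to be discontinuous.

### 3.1. A single equation

Let $\Delta$ be the supremum of the jumps of the functions $G_1(y,\cdot)$. Put $\bar h_n=1$ if $\Delta=0$ or $s\ge a-p$, and $\bar h_n=h_n^{1-s/(a-p)}$ otherwise.

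**Theorem 1**
*Suppose that $k_o=1$, that $\Delta<\infty$, and that $\theta_o$ is an inner point of $\Theta$ in the sense of* (**T2**). *Then*

$$\sup_{h_n\le h\le\bar h_n}\|\hat\theta_h-\theta_o\|=O_p\big(n^{-s/(2s+p)}\big).$$

In particular, the bandwidth may be selected from this range by any data-dependent rule.

### 3.2. Several equations

**Theorem 2**
*For any $k_o$ and any non-random $h=h(n)\in[h_n,1]$,*

$$\|\hat\theta_h-\theta_o\|=O_p(r_n(h)).$$

*This remains true when the distribution varies with $n$, provided the constants in the conditions do not.*

*Remark 1.* At $h=h_n$, theorem 2 gives the optimal rate for all $s>0$ and all $p$. For $p=1$ and $s=2,3$, the exponents are $2/5$ and $3/7$. Under a different set of conditions, remark 3 of Zhang & Gijbels (2003) reports $0.276$ and $0.411$.

To show that theorem 2 is sharp, take $Y=(Y_1,Y_2,Y_3)$ and

$$G(Y,t)=(t-Y_1,\ Y_3t-Y_2)^\top .$$

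Thus $Y_2$ is a second measurement of $\theta(X)$, with an observed loading $Y_3$. Under $P_{\gamma,J}$, let $X$ be uniform on $\Omega$, let $Y_1,Y_2$ be standard normal with $X,Y_1,Y_2$ independent, and let $Y_3=\gamma c_J(X)$. Here $c_J(x)=\cos(Jx^{(1)})$, and $x^{(1)}$ is the first coordinate. Then $\theta_o=0$, and the conditions hold uniformly in $J$ and $0\le\gamma\le1$.

**Theorem 3**
*Suppose that* (**T2**) *holds at $\theta_o=0$, that $h\le1$ and that $h/h_n\to\infty$. For every $\eta>0$ there are $c>0$, $\gamma_n\to0$ and $J_n$ such that*

$$\liminf_{n\to\infty}P_{\gamma_n,J_n}\big(\|\hat\theta_h-\theta_o\|\ge c\,r_n(h)\big)\ge1-\eta .$$

The law of $(X,Y_1)$ does not depend on $(\gamma,J)$. By theorem 1, deleting the second equation restores the optimal rate, with the same data, kernel, bandwidth and parameter space.

### 3.3. A known error variance

The next result concerns a fixed distribution. Let $Y=\theta_o(X)+e$, where $X$ is uniform on $\Omega$ and independent of $e$. Assume that $e$ has mean 0, variance 1 and finite moments of all orders, and is not supported on two points. Take

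$$G(Y,t)=\big(t-Y,\ (Y-t)^2-1\big)^\top .$$

For fixed $h$ and a Gaussian white noise $\mathbb B$ on $\Omega$, define

$$\bar K(x,z)=\frac{K((x-z)/h)}{\int_\Omega K((x-u)/h)\,du},\qquad \mathcal K\mu(x)=\int_\Omega\bar K(x,z)\,\mu(dz),$$

$$\Gamma(x)=\{\operatorname{var}(e^2)\}^{1/2}\int_\Omega\bar K(x,z)\,\mathbb B(dz).$$

**Theorem 4**
*Suppose that* (**T2**) *holds, that $h\in(0,1]$ is fixed and that $p/2<s<a$. Then $\|\Gamma+\mathcal K\mu\|$ has a unique minimizer $\mu^*$ among the finite non-negative measures on $\Omega$, and*

$$n^{1/2}\{\hat\theta_h(x)-\theta_o(x)\}^2\,dx\ \xrightarrow{\mathcal D}\ \mu^*$$

*in the weak topology. In particular, $n^{1/4}\|\hat\theta_h-\theta_o\|\xrightarrow{\mathcal D}\mu^*(\Omega)^{1/2}$. This limit is positive with probability at least $1/2$.*

*Remark 2.* If $\mu^*=0$, then $\int_\Omega\Gamma(x)\bar K(x,z)\,dx\ge0$ for every $z$. When $K$ has compact support, these non-degenerate centred normal variables are independent for points $z$ more than a constant multiple of $h$ apart. Hence $P(\mu^*=0)\le2^{-ch^{-p}}$ for some $c>0$.

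## 4. Examples

*Example 1 (Mean regression).* Let $G=t-Y$. Suppose that the conditional variance is bounded away from zero and that each conditional moment is bounded. Theorem 1 covers all $h\in[h_n,1]$. This includes $s\le p/2$, where a Hölder ball is not a Donsker class.

*Example 2 (Regression quantiles).* Let $G=I(Y\le t)-q$ with $0<q<1$. Suppose that the conditional density of $Y$ is bounded above and away from zero on bounded sets. For $K(x)=e^{-|x|}$ we have $a=p+1$. Theorem 1 therefore covers all $h\in[h_n,1]$ as soon as $s\ge1$, in any dimension.

*Example 3 (Symmetric errors).* Following Zhang & Gijbels (2003), one can add to example 1 odd powers of the residual, or differences of indicators of symmetric intervals. If the resulting covariance matrix is uniformly non-singular, theorem 2 gives the optimal rate at $h=h_n$.

*Example 4 (Size of the loss).* Let $p=1$, $s=2$ and $K(x)=(1+|x|)e^{-|x|}$, so that $a=4$, and fix $h$. The mean equation alone gives the rate $n^{-2/5}$. Adding the true variance gives $n^{-1/4}$, and the least favourable true equation gives $n^{-1/6}$.

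The variance equation need not be redundant. It multiplies the information about $\theta_o(x)$ by $\{1-(Ee^3)^2/\operatorname{var}(e^2)\}^{-1}$. When $Ee^3\neq0$, it strictly increases the information and still slows the estimator.

## 5. Discussions

### 5.1. Bandwidth

In the ranges considered, the bandwidth has no effect on the rate when $k_o=1$. When $k_o\ge2$, a bandwidth in $[h_n,1]$ guarantees the optimal rate if and only if $h=O(h_n)$. A narrow window is needed to stop the estimator from fitting the noise in the auxiliary equations. The proofs use the likelihood only through its quadratic behaviour in lemma 4, so the effect is not caused by the logarithm in SEL.

### 5.2. Conclusions

The principle that true information cannot hurt does not carry over from finite dimensional empirical likelihood to SEL for a function, even at the level of rates. Our results do not cover bandwidths below $h_n$, or kernels whose Fourier transform vanishes somewhere or decays exponentially. We do not know whether the restriction $h\le\bar h_n$ is necessary for discontinuous $G$. Nor have we determined the rate in the model of theorem 4 when $s\ge a$.

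## References

Ai, C. & Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* **71**, 1795–1843.

Beck, J. & Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* **3**, 1–8.

Beyhum, J., Lapenta, E. & Lavergne, P. (2024). One-step smoothing splines instrumental regression. arXiv:2307.14867.

Chen, X. & Pouzo, D. (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica* **80**, 277–321.

Dovonon, P. & Renault, E. (2013). Testing for common conditionally heteroskedastic factors. *Econometrica* **81**, 2561–2586.

Dupont, T. & Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* **34**, 441–463.

Gerber, P. R., Jiang, T., Polyanskiy, Y. & Sun, R. (2023). Density estimation using the perceptron. arXiv:2312.17701.

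Kiefer, J. & Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* **34**, 73–85.

Kitamura, Y., Tripathi, G. & Ahn, H. (2004). Empirical likelihood-based inference in conditional moment restriction models. *Econometrica* **72**, 1667–1714.

Lavergne, P. & Patilea, V. (2013). Smooth minimum distance estimation and testing with conditional estimating equations: uniform in bandwidth theory. *J. Econometrics* **177**, 47–59.

LeBlanc, M. & Crowley, J. (1995). Semiparametric regression functionals. *J. Amer. Statist. Assoc.* **90**, 95–105.

Narcowich, F. J., Ward, J. D. & Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* **74**, 743–763.

Nemirovskii, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* **23**, 1–11.

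Newey, W. K. & Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**, 219–255.

Owen, A. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–249.

Qin, J. & Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22**, 300–325.

Rotnitzky, A., Cox, D. R., Bottai, M. & Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* **6**, 243–284.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak convergence and empirical processes*. Springer, New York.

Otsu, T. (2011). Empirical likelihood estimation of conditional moment restriction models with unknown functions. *Econometric Theory* **27**, 8–46.

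Zhang, J. & Gijbels, I. (2003). Sieve empirical likelihood and extensions of the generalized least squares. *Scand. J. Statist.* **30**, 1–24.

Zhang, R., Imaizumi, M., Schölkopf, B. & Muandet, K. (2023). Instrumental variable regression via kernel maximum moment loss. arXiv:2010.07684.

## Appendix A. Technical conditions

Write $s=q+r$ with $q$ an integer and $0<r\le1$. Let $\|\theta\|_{(s)}$ be the largest of the supremum norms of the derivatives of order at most $q$ and the $r$-Hölder constants of those of order $q$. Let $C_c^\infty$ denote the smooth functions with compact support in $(0,1)^p$.

(**X**) The density of $X$ on $\Omega$ lies between two positive constants.

(**K**) $K(x)$ is a continuous, non-negative, non-increasing function of $|x|$ and is integrable. For some $a>p$, the function $(1+|\omega|)^a\hat K(\omega)$ lies between two positive constants, where $\hat K$ is the Fourier transform.

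(**T1**) $\theta_o\in\Theta$, and $\|\theta\|_{(s)}\le L$ for all $\theta\in\Theta$.

(**T2**) For some $\varepsilon_o>0$, we have $\theta_o+\psi\in\Theta$ whenever $\psi\in C_c^\infty$ and $\|\psi\|_{(s)}\le\varepsilon_o$.

(**G1**) $G$ is measurable and $\theta_o$ satisfies (1). The eigenvalues of $U(x)=E[GG^\top(Y,\theta_o(X))\mid X=x]$ are bounded away from zero. The envelope $F(y)=1+\sup_{|t|\le3L+1}|G(y,t)|$ satisfies $\sup_xE[F(Y)^k\mid X=x]<\infty$ for every $k$.

(**G2**) $G_1(y,\cdot)$ is non-decreasing on $\mathbb R$. On $|t|\le3L+1$, the difference quotients of $t\mapsto E[G_1(Y,t)\mid X=x]$ lie between two positive constants, uniformly in $x$.

Condition (**K**) holds for the Matérn kernels and for the smooth compactly supported Wendland kernels. The parameter space of Zhang & Gijbels (2003) satisfies (**T2**) when $\theta_o$ meets its defining inequalities strictly.

## Appendix B. Proofs

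We round $h_n$ down to a power of two, which changes only constants. Note that $\sigma_{h_n}\asymp\epsilon_n$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on those in appendix A. "With high probability" means with probability tending to one, and outer probability is used where needed. $P_n$ is the empirical distribution, and $P_{n,X}$ is its first marginal. For $z\in\mathbb R^n$, $\nu_z$ is the measure with mass $z_j/n$ at $x_j$. We put $K_h=h^{-p}K(\cdot/h)$.

The letter $Q$ denotes a dyadic subcube of $\Omega$, with side $\ell_Q$ and volume $|Q|$. The restriction of $\varphi$ to $Q$, rescaled to a function on $\Omega$, is $\varphi^Q$. Fix an integer $m>\max(a,s)$. Polynomials in $x$ have degree at most $m$, and $v$ is the vector of the $d$ monomials. Fix a non-zero $\chi\ge0$ in $C_c^\infty$, and let $v_Q,\chi_Q$ be the rescaled copies of $v,\chi$ on $Q$.

Let $|\varphi|_b$ and $|\varphi|_{b,\Omega}$ be the $L_2$ Sobolev–Slobodeckij seminorms of order $b$ on $\mathbb R^p$ and on $\Omega$, so that $|\varphi|_b^2\asymp\int|\omega|^{2b}|\hat\varphi|^2$. Let $\mathcal H=H^{a/2}(\Omega)$. Since $a>p$, $\mathcal H$ is an algebra continuously embedded in $C(\Omega)$. For $b\in\{a/2,a\}$ and disjoint cubes,

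$$\inf_{\pi\ \text{polynomial}}\|\varphi-\pi\|_{\mathcal H}\lesssim|\varphi|_{b,\Omega},\qquad \sum_Q|Q|\,\ell_Q^{-2b}\,|\varphi^Q|_{b,\Omega}^2\le|\varphi|_b^2 . \tag{3}$$

The first inequality is the Bramble–Hilbert lemma (Dupont & Scott, 1980). The second follows by scaling.

For a signed measure $\nu$, put

$$T_Q(\nu)=\sup\Big\{|Q|^{-1}\Big|\int_Q\varphi\,d\nu\Big|:\ \|\varphi^Q\|_{\mathcal H}\le1\Big\}\lesssim\frac{|\nu|(Q)}{|Q|}.$$

Finally, define

$$Z_Q=T_Q(\nu_{G_1(\theta_o)})+T_Q(P_{n,X}-P_X)+|Q|^{-1}\sup_g\big|(P_n-P)[G_1(Y,\theta_o(X)+g(X))\,v_Q(X)1_Q(X)]\big|,$$

where $g$ ranges over the functions $t+\chi_Q\beta^\top v_Q$, $t\in\mathbb R$, $\beta\in\mathbb R^d$, that are bounded by $2L+1$.

**Lemma 1**
(*i*) *If $n|Q|\ge1$, then $EZ_Q^k\le C_k(n|Q|)^{-k/2}$ for every $k\ge2$.*

(*ii*) *With high probability, for all $Q$ with $\ell_Q\ge h_n/\log n$, all polynomials $\pi$, all $h\in[h_n,1]$ and all $x\in\Omega$,*

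$$\frac1{n|Q|}\sum_{x_j\in Q}\pi(x_j)^2\asymp\sup_Q\pi^2,\qquad \sum_jK^k\Big(\frac{x-x_j}h\Big)\asymp nh^p\quad(k=1,2).$$

*On this event $|(Wz)_i|\asymp|K_h*\nu_z(x_i)|$, $\sum_jw_{ji}^2\asymp\sigma_h^2$ and $\|Wz\|_n\lesssim\|z\|_n$.*

(*iii*) *Let $\zeta>0$, and let $H=H_n(x,y)$ be non-random with $|H|\lesssim F^2$. With high probability, $M:=\max_jF(y_j)\le n^\zeta$ and*

$$\sup_{h_n\le h\le1}\max_i\Big|\sum_jw_{ji}\{H(x_j,y_j)-E[H\mid X=x_j]\}\Big|\le n^\zeta\epsilon_n .$$

*Proof.* (i) By monotonicity, the inequality $u<G_1(y,\theta_o(x)+g(x))$ compares $g(x)$ with a threshold, strictly or weakly. Neither the threshold nor the type of inequality depends on $g$. As $g$ lies in a space of dimension $d+1$, the class in the last term of $Z_Q$ is coordinatewise VC-subgraph with bounded index.

Apply theorem 2.14.1 of van der Vaart & Wellner (1996) to this term. Apply symmetrization and the Khintchine–Kahane inequality to the other two, which are Hilbert norms of centred sums. Together these give

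$$EZ_Q^k\le C_k(n|Q|)^{-k}E\Big\{\sum_jF(y_j)^21_Q(x_j)\Big\}^{k/2}.$$

Rosenthal's inequality completes the bound.

(ii) By (i) and a union bound, the maximum of $Z_Q$ over these cubes tends to zero in probability. Testing $P_{n,X}-P_X$ against $\pi^2$ gives the first relation. In particular, each cube contains of order $n|Q|$ points.

Since $K$ is bounded, radially decreasing and integrable,

$$\sup_x|K_h*\nu(x)|\lesssim h^{-p}\max_{h/2<\ell_Q\le h}|\nu|(Q). \tag{4}$$

This gives the upper bounds on the kernel sums. The lower bounds hold because $K\ge K(0)/2$ near zero. The row and column sums of $W$ are then bounded, which gives the bound on $\|Wz\|_n$.

(iii) The bound on $M$ follows from Markov's inequality. Condition on the design. There are at most $n^2$ non-empty sets $S=\{j:|x_j-x_i|\le t\}$. By Rosenthal's inequality, with high probability the centred sum over each is at most $n^{\zeta/2}(\#S)^{1/2}$ in absolute value. Write $K=\int_0^{K(0)}I(K>u)\,du$ and apply Jensen's inequality. The weighted mean is then $\lesssim n^{\zeta/2}\sigma_h$, for all $h$ and $i$. ∎

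From now on we work on the event in lemma 1(ii). Put $N_\ell(\varphi)^2=\sum_{\ell_Q=\ell}|Q|\sup_Q\varphi^2$. The next lemma is a sampling inequality of the kind studied by Narcowich *et al.* (2005).

**Lemma 2**
*Let $\ell\ge h_n/\log n$ be dyadic. Then $\max(\|\varphi\|,\|\varphi\|_n)\lesssim N_\ell(\varphi)$. For $\varphi\in H^{a/2}(\mathbb R^p)$ and $\|\delta\|_{(s)}\le2L$,*

$$N_\ell(\varphi)\lesssim\min(\|\varphi\|,\|\varphi\|_n)+\ell^{a/2}|\varphi|_{a/2},\qquad N_\ell(\delta)\lesssim\|\delta\|+\ell^s .$$

*Proof.* The first claim follows from the counts. For the others, approximate on each cube by a polynomial, using (3) for $\varphi$ and Taylor's formula for $\delta$. For a polynomial, the supremum and the Lebesgue and empirical root mean squares over the cube are comparable. ∎

**Lemma 3**
*There is $\xi_n=O_p(1)$ with the following property. Let $h\in[h_n,1]$, let $\theta,\tilde\theta\in\Theta$ with $\|\tilde\theta-\theta_o\|_\infty\le\epsilon_n$, and put $D=\|W\{G_1(\theta)-G_1(\tilde\theta)\}\|_n$. Then*

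$$\|\theta-\tilde\theta\|\lesssim\xi_n\epsilon_n+D+(h^aD)^{s/(s+a)} .$$

*Proof.* Put $\delta=\theta-\tilde\theta$, $\rho=\|\delta\|$ and $u=G_1(\theta)-G_1(\tilde\theta)$. Consider the cubes $Q$ of side $\ell_0=2^{-k_1}h_n$. The integer $k_1$ is fixed at the end, and the implied constants do not depend on it.

*Step 1.* Let $\rho_Q=\sup_Q|\delta|$. On $Q$, $\delta$ is within a constant multiple of $\epsilon_n$ of a polynomial. Hence there are constants $C_0\ge8$ and $k_2$ with the following property. If $\rho_Q\ge C_0\epsilon_n$, then $\delta$ has constant sign and $|\delta|\ge\rho_Q/2$ on some dyadic $Q'\subset Q$ of side $2^{-k_2}\ell_0$.

Let $\bar Z_Q=\epsilon_n+Z_Q+\max Z_{Q'}$, the maximum being over all subcubes of that side. Define $\xi_n\ge1$ by $\xi_n^2\epsilon_n^2=\sum_Q|Q|\bar Z_Q^2$. By lemma 1(i), $\xi_n=O_p(1)$.

On $Q$, both $\theta$ and $\tilde\theta$ lie between $\theta_o\pm(\rho_Q+\epsilon_n)$. By (**G2**),

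$$|\nu_u|(Q)\lesssim|Q|(\rho_Q+\bar Z_Q).$$

Next, $u_j\delta(x_j)\ge0$ for every $j$. If $\delta\ge\rho_Q/2$ on $Q'$, then on $Q'$ we have $u\ge G_1(\theta_o+\rho_Q/2-\epsilon_n)-G_1(\theta_o+\epsilon_n)$. The other sign is symmetric. Keeping only the points of $Q'$ gives

$$\int_Q\delta\,d\nu_u\ge|Q|(c\rho_Q^2-C\bar Z_Q^2).$$

After enlarging $C$, this also holds when $\rho_Q<C_0\epsilon_n$.

We may assume that $\rho\ge C_1\xi_n\epsilon_n$ for a large constant $C_1$. Summing over $Q$ and using lemma 2, we obtain

$$\int\delta\,d\nu_u\gtrsim\rho^2,\qquad |\nu_u|(\Omega)\le B:=\Big\{\sum_Q\frac{|\nu_u|(Q)^2}{|Q|}\Big\}^{1/2}\lesssim\rho . \tag{5}$$

*Step 2.* Let $\Phi=K_h*\nu_u$ and

$$\mathcal E=\int\Phi\,d\nu_u\asymp\int(1+h|\omega|)^{-a}|\hat\nu_u|^2 .$$

Let $\ell$ be the largest dyadic number with $\ell^s\le c_1\rho$, where $c_1$ is a small constant. Join the Taylor polynomials of $\delta$ on the cubes of side $\ell$ by a smooth partition of unity at scale $\ell$. This gives a compactly supported $\phi$ on $\mathbb R^p$ with

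$$\sup_\Omega|\phi-\delta|\lesssim\ell^s,\qquad \int(1+\ell|\omega|)^{2m}|\hat\phi|^2\lesssim\rho^2 .$$

For $c_1$ small, (5) yields $\int\phi\,d\nu_u\gtrsim\rho^2$. The Parseval identity and the Cauchy–Schwarz inequality then give

$$\mathcal E\gtrsim\rho^2\min(1,\ell/h)^a. \tag{6}$$

*Step 3.* By (**K**), $|\Phi|_{a/2}^2\lesssim h^{-a}\mathcal E$. Therefore (5) and lemma 2 give

$$\mathcal E\le BN_{\ell_0}(\Phi)\lesssim\rho\{D+(\ell_0/h)^{a/2}\mathcal E^{1/2}\},$$

and hence $\mathcal E\lesssim\rho D+(\ell_0/h)^a\rho^2$.

For $C_1$ large we have $\ell\ge h_n$, so that $\ell_0/h\le2^{-k_1}\min(1,\ell/h)$. Choose $k_1$ so large that the last term is absorbed by (6). Then $\rho\min(1,\ell/h)^a\lesssim D$. Since $\ell\asymp\rho^{1/s}$, the lemma follows. ∎

**Lemma 4**
*For each $\kappa>0$ there is $\kappa'>0$ such that, with high probability, the following hold for all $h\in[h_n,1]$ and $\theta\in\Theta$.*

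(*i*) *If $\Lambda_h(\theta)\le n^{-\kappa}$, then $\|\theta-\theta_o\|_\infty\le n^{-\kappa'}$.*

(*ii*) *If $\|\theta-\theta_o\|_\infty\le n^{-\kappa}$, then $\|WG_1(\theta)\|_n^2\lesssim\Lambda_h(\theta)$. Suppose in addition that $\theta=\theta_o$, or $k_o=1$, or $G(y,\cdot)$ is polynomial of degree at most two. Then, uniformly,*

$$\Lambda_h(\theta)=\frac{1+o(1)}{2n}\sum_iA_i^\top U_i^{-1}A_i,\qquad A=WG(\theta),\quad U_i=\sum_jw_{ji}U(x_j). \tag{7}$$

*Proof.* Write $g_j=G(y_j,\theta(x_j))$. By Jensen's inequality, the $i$th infimum in $\Lambda_h$ is at least

$$\sum_jw_{ji}\log(1+\lambda^\top g_j) \tag{8}$$

for every $\lambda$ with $\max_j|\lambda^\top g_j|<1$.

(i) By lemma 1(iii), $\max_i\sum_jw_{ji}F(y_j)^2\lesssim1$. In (8), let $\lambda$ have first coordinate $c(WG_1(\theta))_i/M$, with $c$ small, and let its other coordinates be zero. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get $\|WG_1(\theta)\|_n^2\lesssim M\Lambda_h(\theta)$.

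Lemma 1(iii) and lemma 3, with $\tilde\theta=\theta_o$, now bound $\|\theta-\theta_o\|$ by a negative power of $n$. Finally, Hölder continuity gives $\|\theta-\theta_o\|_\infty\lesssim\|\theta-\theta_o\|^{2s'/(2s'+p)}$, where $s'=\min(s,1)$.

(ii) In each of the three cases, $\max_i\sum_jw_{ji}|g_j-G(y_j,\theta_o(x_j))|$ is bounded by a negative power of $n$. For $k_o=1$, this follows from monotonicity and lemma 1(iii) with $H=G(y,\theta_o+n^{-\kappa})-G(y,\theta_o-n^{-\kappa})$. For polynomial $G$, each difference is $\lesssim Mn^{-\kappa}$.

Let $S_i=\sum_jw_{ji}g_jg_j^\top$. By lemma 1(iii), $M\max_i|A_i|\to0$ and $\max_i|S_i-U_i|\to0$ uniformly. Taking $\lambda=S_i^{-1}A_i$ in (8) gives the lower bound in (7).

For the upper bound, put $\Sigma_i=S_i-A_iA_i^\top$ and $t_j=A_i^\top\Sigma_i^{-1}(g_j-A_i)$. Then $\max_j|t_j|\to0$, and $q_j=w_{ji}(1-t_j)$ is feasible. Since $\sum_jw_{ji}t_j=0$ and $\sum_jw_{ji}t_j^2=A_i^\top\Sigma_i^{-1}A_i$, (7) follows.

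Deleting constraints cannot increase $\Lambda_h$. The first claim in (ii) therefore follows from the case $k_o=1$. ∎

*Proof of theorem 2.* Given the design, the mean of $\|WG(\theta_o)\|_n^2$ is $\lesssim\sigma_h^2$. By (7), $\Lambda_h(\hat\theta_h)=O_p(\sigma_h^2)$. Lemma 4 then gives $\|WG_1(\hat\theta_h)\|_n=O_p(\sigma_h)$. Apply lemma 3 with $\tilde\theta=\theta_o$, and note that

$$\sigma_h\lesssim\epsilon_n\lesssim r_n(h)=(h^a\sigma_h)^{s/(s+a)}.$$

Every bound depends on the distribution only through the constants in appendix A. ∎

Lemmas 5 and 6 construct a function that cancels the noise in one equation. Comparison with a data-dependent element of the constraint set is in the spirit of Kiefer & Wolfowitz (1976). We use a stopping rule of Calderón–Zygmund type, and a rounding argument adapted from Beck & Fiala (1981).

**Lemma 5**
*Let $\mathcal P$ be a partition of $\Omega$ into dyadic cubes of side at least $h_n$. Suppose that $\int_Qv_Q\,d\nu_z=0$ for all $Q\in\mathcal P$. Then, for $h\in[h_n,1]$,*

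$$\|Wz\|_n^2\lesssim\sum_{Q\in\mathcal P}|Q|(\ell_Q/h)^{2a}T_Q(\nu_z)^2 .$$

*Proof.* For $b\in\{a/2,a\}$, put $R_b=\sum_Q|Q|\ell_Q^{2b}T_Q(\nu_z)^2$. We may subtract a polynomial from a test function on each cube without changing its integral. Hence (3) gives $|\int\varphi\,d\nu_z|\lesssim R_b^{1/2}|\varphi|_b$. By duality, $\int|\omega|^{-2b}|\hat\nu_z|^2\lesssim R_b$.

For $\Phi=K_h*\nu_z$, it follows that $\|\Phi\|^2\lesssim h^{-2a}R_a$ and $|\Phi|_{a/2}^2\lesssim h^{-2a}R_{a/2}$. Apply lemma 2 with $\ell=h_n$, and use $h_n^aR_{a/2}\le R_a$. ∎

**Lemma 6**
*Let $k_o=1$, $\Delta<\infty$ and $0<\varepsilon\le1$. Let $\ell=\ell(n)\in[h_n,1]$ be dyadic and non-random. There is a random $V\ge1$ with $EV^2\le C_\varepsilon$ such that the following holds outside an event of probability at most $C_\varepsilon\ell^p+o(1)$. For each $h\in[\ell,1]$, some $\psi\in C_c^\infty$ satisfies*

$$\|\partial^\alpha\psi\|_\infty\le C\varepsilon\sigma_\ell\ell^{-|\alpha|}\quad(|\alpha|\le m),\qquad \|WG(\theta_o+\psi)\|_n\le V\sigma_\ell(\ell/h)^a+C\Delta\sigma_h^2,$$

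*where $C$ does not depend on $\varepsilon$. In particular, $\|\psi\|_{(s)}\lesssim\varepsilon\sigma_\ell\ell^{-s}$.*

*Proof. Step 1: a partition.* Call $Q$ good if $Z_Q\le c_2\varepsilon\sigma_\ell$, where $c_2$ is a small constant. By lemma 1(i), a cube with $\ell_Q\ge\ell$ is bad with probability at most $C_{k,\varepsilon}(\ell/\ell_Q)^{kp/2}$, for every $k\ge2$. We discard the event that $\Omega$ is bad.

Starting from $\Omega$, split a cube whenever its side exceeds $\ell$ and all its $2^p$ children are good. This produces a partition $\mathcal P$ into good cubes. Put $V_0^2=\sum_{\mathcal P}|Q|(\ell_Q/\ell)^{2a}$. A cube of $\mathcal P$ with side $2^i\ell$, $i\ge1$, has a bad child. Taking $kp>4a$, we get

$$EV_0^2\le1+C_{k,\varepsilon}\sum_{i\ge1}2^{2ai-ikp/2}\le C_\varepsilon .$$

*Step 2: local equations.* For $Q\in\mathcal P$, consider the convex function

$$\beta\mapsto\sum_{x_j\in Q}\int_0^{\beta^\top v_Q(x_j)}G\big(y_j,\theta_o(x_j)+t\chi_Q(x_j)\big)\,dt .$$

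One of its subgradients at $\beta$ is $\sum_{x_j\in Q}G(y_j,(\theta_o+\chi_Q\beta^\top v_Q)(x_j))\,v_Q(x_j)$. When $|\beta|=\varepsilon\sigma_\ell$, (**G2**) shows that the inner product of this vector with $\beta$ is at least $n|Q|(c|\beta|^2-Z_Q|\beta|)$. This is positive if $c_2<c$. Hence there is a global minimizer $\beta_Q$ with $|\beta_Q|\le\varepsilon\sigma_\ell$.

The function $\psi_0=\sum_{\mathcal P}\chi_Q\beta_Q^\top v_Q$ has the required derivative bounds. Let $I_j$ be the closed interval between the left and right limits of $G(y_j,\cdot)$ at $(\theta_o+\psi_0)(x_j)$. Since zero is a subgradient at $\beta_Q$, there is a vector $z$ with

$$z_j\in I_j\quad(1\le j\le n),\qquad \int_Qv_Q\,d\nu_z=0\quad(Q\in\mathcal P). \tag{9}$$

Any such $z$ lies between $G(\theta_o\pm C\sigma_\ell)$. For $Q\in\mathcal P$, goodness therefore gives

$$T_Q(\nu_z)\le T_Q(\nu_{G(\theta_o)})+C|\nu_{z-G(\theta_o)}|(Q)/|Q|\lesssim\sigma_\ell .$$

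By lemma 5, every $z$ satisfying (9) has $\|Wz\|_n\lesssim V_0\sigma_\ell(\ell/h)^a$. If $\Delta=0$, then $z=G(\theta_o+\psi_0)$ and the proof is finished.

*Step 3: rounding.* Call $j$ free if $z_j$ is interior to $I_j$. Suppose that a cube has more than $d$ free indices. We can then move those coordinates, keeping the $d$ moments of $\nu_z$ on the cube fixed, until one of them reaches an endpoint.

Do this until every cube of side $\ell$ has at most $d$ free indices. Property (9) is preserved. Repeat the operation for the sides $\ell'=2\ell,4\ell,\dots$ not exceeding $h$. At side $\ell'$, at most $2^pd$ coordinates change in each cube, each by at most $\Delta$, and the change has zero moments. By lemma 5, it alters $Wz$ in norm by at most $C\Delta(\ell'/h)^a/(n\ell'^p)$. Since $a>p$, these amounts sum to at most $C\Delta\sigma_h^2$.

Move the remaining free coordinates to endpoints. By (4), this costs at most another $C\Delta\sigma_h^2$.

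Every $z_j$ is now a one-sided limit. The $x_j$ are almost surely distinct interior points of $\Omega$, so some $\psi'\in C_c^\infty$ has the corresponding sign at each of them. Then $G(\theta_o+\psi_0+t\psi')\to z$ as $t\downarrow0$. Take $\psi=\psi_0+t\psi'$ with $t$ sufficiently small, and let $V$ be a constant multiple of $V_0$. ∎

*Proof of theorem 1.* Apply lemma 6 with $\ell=h_n$. Choose $\varepsilon$ so small that $\tilde\theta=\theta_o+\psi\in\Theta$ and $\|\psi\|_\infty\le\epsilon_n$. For $h\le\bar h_n$, either $\Delta=0$ or $(h/h_n)^{a-p}\lesssim h_n^{-s}$. In the latter case,

$$\sigma_h^2\asymp\epsilon_n^2(h_n/h)^p\lesssim\epsilon_n(h_n/h)^a .$$

So, with constants now depending also on $\Delta$, we have $\|WG(\tilde\theta)\|_n\lesssim V\epsilon_n(h_n/h)^a$ for all these $h$.

Since $\Lambda_h(\hat\theta_h)\le\Lambda_h(\tilde\theta)+e^{-n}$, lemma 4 gives the same bound for $\|WG(\hat\theta_h)\|_n$. In lemma 3 we thus have $D\lesssim V\epsilon_n$ and $h^aD\lesssim Vh_n^{s+a}$. Hence $\|\hat\theta_h-\theta_o\|\lesssim(\xi_n+V)\epsilon_n$, simultaneously in $h$. ∎

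The lower bounds need one more lemma, which shows that $W$ damps oscillations under a random design.

**Lemma 7**
*Let $X$ be uniform, and let $h\in[h_n,1]$ and $J$ be non-random with $1/h\le J\lesssim1/h_n$. Uniformly over $\psi\in C_c^\infty$ with $\|\partial^\alpha\psi\|_\infty\le h^{-|\alpha|}$ for $|\alpha|\le m$,*

$$\|W(\psi c_J)\|_n\lesssim(hJ)^{-a}+O_p(\sigma_h).$$

*Proof.* Let $\nu'=c_J\cdot(P_{n,X}-P_X)$. Then $K_h*\nu_{\psi c_J}=\Phi_1+\Phi_2$, where $\Phi_1=K_h*(\psi c_J)$ and $\Phi_2=K_h*(\psi\nu')$.

If $|\omega'|=J$, then $1+hJ\le(1+h|\omega|)(1+h|\omega-\omega'|)$. Hence, for $b\in\{a,2a\}$,

$$\int(1+h|\omega|)^{-b}|\widehat{\psi c_J}|^2\lesssim(hJ)^{-b}\int(1+h|\omega|)^b|\hat\psi|^2\lesssim(hJ)^{-b}.$$

By lemma 2,

$$\|\Phi_1\|_n^2\lesssim(hJ)^{-2a}+(h_n/h)^a(hJ)^{-a}\lesssim(hJ)^{-2a}.$$

For $\Phi_2$, use the cubes with $h/2<\ell_Q\le h$ and put $T^2=\sum_Q|Q|T_Q(\nu')^2$. As in lemma 1(i), $ET^2\lesssim\sigma_h^2$. Since $\mathcal H$ is an algebra and $\|\psi^Q\|_{\mathcal H}\lesssim1$, (3) gives

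$$\Big|\int\varphi\psi\,d\nu'\Big|\lesssim T(\|\varphi\|+h^{a/2}|\varphi|_{a/2}).$$

By duality, $\int(1+h|\omega|)^{-a}|\widehat{\psi\nu'}|^2\lesssim T^2$. Lemma 2 now gives $\|\Phi_2\|_n\lesssim T$. ∎

*Proof of theorem 3.* We also write $Y_k$ for the vector of observations of $Y_k$.

Given the design, $\|WY_2\|_n^2$ has the form $\sum_k\lambda_kN_k^2$, with $\lambda_k\ge0$, independent standard normal $N_k$, and $\sum_k\lambda_k\asymp\sigma_h^2$. Markov's inequality for the Laplace transform gives

$$P\Big(\sum_k\lambda_kN_k^2\le t\sum_k\lambda_k\Big)\le e^{1/2}(1+1/t)^{-1/2}.$$

So for some $\tau>0$, outside an event of probability $\eta/2+o(1)$,

$$\|WY_2\|_n\ge10\tau\sigma_h . \tag{10}$$

Apply lemma 6, with $\varepsilon=1$, separately to the equations $t-Y_1$ and $t-Y_2$. Use the dyadic $\ell\in(\varrho h/2,\varrho h]$, where $\varrho$ is a small constant. Then $\ell\ge h_n$ for large $n$, and $\sigma_\ell(\ell/h)^a\le\varrho^{a-p/2}\sigma_h$. For $\varrho$ small enough, outside an event of probability $\eta/2+o(1)$, we obtain $\psi_1,\psi_2\in C_c^\infty$ with

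$$\|W(\psi_k-Y_k)\|_n\le\tau\sigma_h,\qquad \|\partial^\alpha\psi_k\|_\infty\le C_\varrho\sigma_hh^{-|\alpha|}\quad(|\alpha|\le m).$$

Write $r=r_n(h)$, and set $J=r^{-1/s}$ and $\gamma=R\sigma_h/r$, where $R$ is a large constant. Then $\sigma_h/r=(hJ)^{-a}\to0$ and $J\lesssim1/h_n$. Define

$$\theta^*=\psi_1+2\gamma^{-1}\psi_2c_J .$$

We have $\|\theta^*\|_\infty=O(r)$ and $\|\theta^*\|_{(s)}\lesssim C_\varrho(\sigma_hh^{-s}+R^{-1})$. Since $\sigma_hh^{-s}\to0$, $\theta^*$ lies in $\Theta$ for large $R$ and $n$. Moreover,

$$G_1(\theta^*)=(\psi_1-Y_1)+2\gamma^{-1}\psi_2c_J,\qquad G_2(\theta^*)=(\psi_2-Y_2)+\psi_2c_{2J}+\gamma\psi_1c_J .$$

By lemma 7,

$$\|W(2\gamma^{-1}\psi_2c_J)\|_n\lesssim C_\varrho R^{-1}\sigma_h\{1+O_p(r)\},\qquad \|W(\psi_2c_{2J})\|_n=o_p(\sigma_h).$$

Also $\|\gamma\psi_1c_J\|_\infty=o(\sigma_h)$. For $R$ large it follows that $\|WG(\theta^*)\|_n\le4\tau\sigma_h$, apart from an event of vanishing probability.

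Here $U$ is the identity, so lemma 4 gives $\|WG(\hat\theta_h)\|_n\le5\tau\sigma_h$. Combining this with (10) and lemma 2,

$$5\tau\sigma_h\le\|W(Y_3\hat\theta_h)\|_n\lesssim\gamma\|\hat\theta_h\|_n\lesssim\gamma(\|\hat\theta_h\|+\epsilon_n).$$

Since $\sigma_h/\gamma=r/R$ and $\epsilon_n=o(r)$, the theorem follows. ∎

*Proof of theorem 4. Step 1: the limit problem.* The map $\mathcal K$ is continuous from the non-negative measures, with the weak topology, into $C(\Omega)$. It satisfies $\|\mathcal K\mu\|\ge c\,\mu(\Omega)$. By weak compactness a minimizer $\mu^*$ exists, and by strict convexity $\mathcal K\mu^*$ is unique.

If a signed measure $\nu$ on $\Omega$ has $\mathcal K\nu=0$, then $\int K_h*\nu\,d\nu=0$. Since $\hat K>0$, this forces $\nu=0$. Thus $\mu^*$ is unique, and by compactness it depends continuously on $\Gamma$.

Finally, $\mathcal K$ maps Lebesgue measure to the constant 1. So $\mu^*=0$ implies $\int_\Omega\Gamma\ge0$, an event of probability $1/2$.

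*Step 2: the variance equation.* For $\theta=\theta_o+\delta$ we have $G_2(\theta)=e^2-1-2e\delta+\delta^2$. By (**K**), $K$ is Hölder continuous. The supremum norm entropy of $\Theta$ at radius $t$ is $O(t^{-p/s})$, and $p/s<2$. Hence the three classes of functions

$$\bar K(x,X),\qquad \bar K(x,X)(e^2-1),\qquad \bar K(x,X)\{\delta(X)^2-2e\delta(X)\},$$

indexed by $x\in\Omega$ and $\theta\in\Theta$, have finite bracketing integrals and are Donsker (van der Vaart & Wellner, 1996, theorems 2.5.6 and 2.7.1).

It follows that $\Gamma_n=n^{-1/2}\sum_j\bar K(\cdot,x_j)(e_j^2-1)$ converges in law to $\Gamma$ in $C(\Omega)$. Put $\mu_\theta=n^{1/2}\delta^2dx$. For any random $\theta\in\Theta$ with $\|\delta\|=o_p(1)$, asymptotic equicontinuity gives, uniformly in $i$,

$$n^{1/2}(WG_2(\theta))_i=\{1+o_p(1)\}(\Gamma_n+\mathcal K\mu_\theta)(x_i)+o_p(1). \tag{11}$$

By theorem 2, (11) applies to $\hat\theta_h$. Write $\mu_n$ for the corresponding measure. Comparison with $\theta_o$ in lemma 4 gives $\|WG_2(\hat\theta_h)\|_n=O_p(n^{-1/2})$, so $\|\mathcal K\mu_n\|_n=O_p(1)$. By lemma 1(ii), $n^{-1}\sum_i\bar K(x_i,z)\ge c$ for all $z$, and therefore $\mu_n(\Omega)=O_p(1)$.

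Thus $(\Gamma_n,\mu_n)$ is tight. The functions $\Gamma_n+\mathcal K\mu_n$ are then tight in $C(\Omega)$, so their empirical and Lebesgue norms differ by $o_p(1)$.

*Step 3: competitors.* The matrix $U$ is constant and non-singular. With $\beta=U_{12}/U_{22}$, every $u\in\mathbb R^2$ satisfies

$$u^\top U^{-1}u=\frac{u_2^2}{U_{22}}+\frac{(u_1-\beta u_2)^2}{U_{11}-\beta U_{12}}. \tag{12}$$

Apply lemma 6, with $\ell=h_n$ and small $\varepsilon$, to the equation $t-e-\beta(e^2-1)$, whose true solution is zero. With high probability we get $\psi\in C_c^\infty$ such that $\|\psi\|_{(s)}\le\varepsilon_o/2$, $\|\psi\|_\infty\le\epsilon_n=o(n^{-1/4})$ and

$$\|W\{\psi-e-\beta(e^2-1)\}\|_n=O_p(h_n^{s+a})=o_p(n^{-1/2}).$$

Fix $\varphi\in C_c^\infty$, and let $J=n^\kappa$ with $1/(4a)<\kappa<1/(4s)$. Since $s>p/2$, we have $J\le1/h_n$. Put

$$\theta^*=\theta_o+\psi+\beta n^{-1/2}\varphi^2+2^{1/2}n^{-1/4}\varphi c_J .$$

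As $n^{-1/4}J^s\to0$, $\theta^*$ lies in $\Theta$ with high probability. The density of $\mu_{\theta^*}$ is $\varphi^2(1+c_{2J})+o(1)$, so $\mu_{\theta^*}\to\varphi^2dx$ weakly. By (11),

$$n^{1/2}WG_2(\theta^*)=\Gamma_n+\mathcal K(\varphi^2dx)+o_p(1).$$

By lemma 7, $n^{1/4}\|W(\varphi c_J)\|_n=O_p(n^{1/4}J^{-a}+n^{-1/4})=o_p(1)$. Together with the choice of $\psi$, this gives

$$n^{1/2}\|W\{G_1(\theta^*)-\beta G_2(\theta^*)\}\|_n=o_p(1).$$

Now insert (7) and (12) in the inequality $\Lambda_h(\hat\theta_h)\le\Lambda_h(\theta^*)+e^{-n}$. We obtain

$$\|\Gamma_n+\mathcal K\mu_n\|\le\|\Gamma_n+\mathcal K(\varphi^2dx)\|+o_p(1). \tag{13}$$

A countable family of measures $\varphi^2dx$ is weakly dense among the finite non-negative measures on $\Omega$. By (13), in any subsequential limit $(\Gamma,\mu)$ of $(\Gamma_n,\mu_n)$, the measure $\mu$ almost surely minimizes $\|\Gamma+\mathcal K\mu\|$. By step 1, $\mu=\mu^*$. Total mass is weakly continuous on the compact set $\Omega$, which gives the statement about $\|\hat\theta_h-\theta_o\|$. ∎
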